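\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title[Approximation of recursive games uniformly in the horizon]{Polyhedral approximation of recursive games uniformly in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
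We show that every payment-free Shapley operator on $\R^n$ can be approximated from above, together with all its iterates and with error $\eps$ on the unit ball, by the operator of one finite recursive game with two-point transition probabilities. For fixed $n$, the minimizer needs $O((\eps^{-1}\log\eps^{-1})^{n-2})$ actions per state, whatever the operator. The exponent $n-2$ is optimal, even for a single stage. We also show that no such bound exists for games with stage payments. For Shapley operators fixing the origin, and for fixed $n\geq2$ and $\eps\leq1/20$, approximating the first $T$ iterates from above takes $\Theta(\log T)$ actions in the worst case.
\end{abstract}

\maketitle

\section{Introduction}

A zero-sum stochastic game with perfect information and states $1,\dots,n$ is summarized by its \emph{Shapley operator},
\begin{equation}\label{eq:shapley}
f_i(x)=\inf_{a\in A_i}\ \sup_{b\in B_{i,a}}\Big\{r_i^{ab}+\sum_{j=1}^nP_{ij}^{ab}x_j\Big\},\qquad x\in\R^n,
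\end{equation}
in which the $r_i^{ab}$ are the stage payments and the $P_i^{ab}$ are stochastic vectors. The iterate $f^k(x)$ is the value of the game with $k$ stages and terminal payoff $x$. When all the stage payments vanish, the game is \emph{recursive}~\cite{Eve57} and the operator is called \emph{payment-free}.

Akian, Gaubert and Hochart~\cite{AGH18} proved that every monotone, additively and positively homogeneous self-map $F$ of $\R^n$ comes from a recursive game in which each transition involves at most two states. By keeping finitely many actions of this game, they obtained a polyhedral operator $G$ such that
\begin{equation}\label{eq:onestep}
F_i(x)\leq G_i(x)\leq F_i(x)+\eps\|x\|_\infty ,
\end{equation}
see~\cite[Cor.~4.5]{AGH18}. Their operator interpolates $F$ on a net of the unit sphere and has $O(\eps^{-(n-1)})$ actions per state. They gave a similar approximation from above, on compact sets, without positive homogeneity~\cite[Prop.~4.4]{AGH18}.

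These approximations are motivated by max-plus numerical methods~\cite{AGL08}, where operators are iterated. The error in~\eqref{eq:onestep} can be incurred at every stage, so that accuracy $\eps$ up to horizon $T$ is only guaranteed with $O((T/\eps)^{n-1})$ actions. In the literature on the quantization of action spaces, the accumulation of errors is usually controlled by a discount factor or by ergodicity assumptions, see for instance~\cite{SYL16,KY23}. Neither is available here.

Two earlier results do not need such assumptions. Everett~\cite{Eve57} constructed stationary $\eps$-optimal strategies in recursive games, but they concern the infinite horizon and one given payoff. Solan~\cite{Sol03} showed that the discounted values of a finite game are stable, uniformly in the discount factor, under small \emph{relative} perturbations of the transition probabilities. Stability of this kind does not by itself bound the number of actions, because the probabilities may range over arbitrarily many orders of magnitude. We are not aware of an earlier bound that depends only on $n$ and $\eps$ and covers all horizons and terminal payoffs.

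The purpose of this paper is to determine how far~\eqref{eq:onestep} can be improved in this direction. We first prove that all the iterates of a payment-free operator $F$ are determined up to $\eps$, among payment-free operators, by the values of $F$ at
\begin{equation}\label{eq:bound}
C_n\big(\eps^{-1}\log\eps^{-1}\big)^{n-2}
\end{equation}
points (Theorem~\ref{thm:interpolation}). In general these points must depend on $F$: in dimension four, no finite set works for all operators (Example~\ref{ex:net}). We deduce that one recursive game with two-point transitions, in which the number of actions of the minimizer is bounded by~\eqref{eq:bound}, satisfies
\[
[F^k(x)]_i\leq[G^k(x)]_i\leq[F^k(x)]_i+\eps\|x\|_\infty\qquad\text{for all }k\geq0,\ x\in\R^n
\]
(Corollary~\ref{cor:approx}).

We then give two lower bounds. The exponent $n-2$ cannot be lowered, even for $k=1$ (Proposition~\ref{prop:packing}). Thus, in the worst case, passing from one stage to all horizons costs at most a power of $\log\eps^{-1}$. Moreover, the absence of payments is essential. Already with two states and bounded values, a game with payments may need of the order of $\log T$ actions to be approximated from above at horizon $T$ (Theorem~\ref{thm:lower}). For operators fixing the origin, this order is also sufficient (Theorem~\ref{thm:upper}). The constants in our upper bounds grow very fast with $n$, and we do not know whether the logarithm in~\eqref{eq:bound} is needed.

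\section{Preliminary results}

We fix $n\geq2$ and write $[n]=\{1,\dots,n\}$. The letter $C$ denotes positive constants that depend only on $n$ and may change from one occurrence to the next. In any space $\R^K$ with $\emptyset\neq K\subset[n]$, we denote by $e$ the vector with all entries equal to $1$ and by $\|\cdot\|$ the sup-norm. Lengths and diameters refer to this norm. We set
\[
\tp(x)=\max_ix_i,\qquad\osc(x)=\max_ix_i-\min_ix_i .
\]
A \emph{Shapley operator} is an order-preserving map $f:\R^n\to\R^n$ such that $f(x+\lambda e)=f(x)+\lambda e$ for all $\lambda\in\R$. Such a map is nonexpansive. It is \emph{payment-free} if, in addition, $f(\lambda x)=\lambda f(x)$ for all $\lambda\geq0$.

\subsection{Continuous-time dynamics}

We call \emph{field} on $K$ a map $V:\R^K\to\R^K$ of the form $V_i(x)=h_i(x-x_ie)$, where each $h_i$ is Lipschitz and nondecreasing. For instance, $f-\Id$ is a field on $[n]$ if $f$ is a Shapley operator. Every field satisfies
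\begin{equation}\label{eq:touch}
y_i-u_i=\tp(y-u)\quad\Longrightarrow\quad V_i(y)\leq V_i(u).
\end{equation}
A Lipschitz curve $u$ is a \emph{supersolution} of $V$ if $u'\geq V(u)$ almost everywhere. \emph{Subsolutions} and \emph{solutions} are defined likewise. From~\eqref{eq:touch} we get the usual comparison principle: if $y$ is a subsolution and $u$ is a supersolution, then $\tp(y(t)-u(t))$ has a nonpositive derivative almost everywhere, and so it is nonincreasing. In particular, the flow of a field is order-preserving, commutes with the addition of constants and is nonexpansive. The speed $\|u'(t)\|$ of a solution is therefore nonincreasing.

Let $f$ be a Shapley operator and let $S_t$ be the flow of $f-\Id$. For $h>0$, let $J_h(x)$ be the unique solution $u$ of $u=x+h(f(u)-u)$. For integers $k\geq0$, we shall use the classical estimates
\begin{align}
\|f^k(x)-S_k(x)\|&\leq\sqrt k\,\|f(x)-x\|,\label{eq:chernoff}\\
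\|J_h^k(x)-S_{kh}(x)\|&\leq2h\sqrt k\,\|f(x)-x\|,\label{eq:CL}
\end{align}
due respectively to Miyadera and Oharu~\cite{MO70} and to Crandall and Liggett~\cite{CL71}. See~\cite{Vig10} for their use in game theory.

\subsection{Length of orbits}

Bounded orbits of sup-norm nonexpansive maps converge to periodic orbits, whose periods are bounded in terms of $n$, see~\cite{LN12}. We need a quantitative form of this fact. Set
\[
\nu=2n,\qquad Q=2^\nu,\qquad M=\nu Q^2,\qquad p=Q!,
\]
so that $p\geq M$. Let $\Sigma$ be the set of the $\nu$ linear forms $x\mapsto\pm x_i$. The first lemma adapts the additive chain argument used to bound the periods~\cite{LS05,LN12}.

\begin{lemma}\label{lem:chains}
Let $x_0,\dots,x_M\in\R^n$, $d(s)=\|x_s-x_0\|$ and $\gamma\geq0$. Assume that
\begin{align*}
\big|\,\|x_b-x_a\|-d(b-a)\big|&\leq\gamma&&\text{for }0\leq a\leq b\leq M,\\
d(\nu j)-(\nu-1)d(j)&\leq\gamma&&\text{for }1\leq j\leq Q.
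\end{align*}
Then $\min_{1\leq j\leq Q}d(j)\leq C\gamma$.
\end{lemma}

\begin{proof}
Both $\min_jd(j)$ and the least admissible $\gamma$ are piecewise linear, positively homogeneous functions of $(x_0,\dots,x_M)$. Cover the space by finitely many polyhedral cones on which both are linear. Comparing the two functions on the generators of these cones, we see that it suffices to treat the case $\gamma=0$.

Suppose then that $\gamma=0$ and that $d(1),\dots,d(Q)$ are positive. Call a multiset of integers of $[1,Q]$ \emph{tight} if its sum $s$ is at most $M$ and $d(s)$ is the sum of the $d(j)$ over its elements. Since $d$ is subadditive, every submultiset of a tight multiset is tight. Hence no integer occurs $\nu$ times in a tight multiset, and so $s\leq M-Q$. For each $j\leq Q$, choose a maximal tight multiset containing $j$, and let $s_j$ be its sum. For $0\leq a\leq Q$, put
\[
\Sigma_a=\{\varphi\in\Sigma\mid\varphi(x_{a+s_j}-x_a)=d(s_j)\text{ for some }j\}.
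\]
There are $a<b$ with $\Sigma_a=\Sigma_b$. Let $j=b-a$, and choose $\varphi\in\Sigma$ such that
\[
\varphi(x_{a+s_j}-x_a)=d(s_j)=d(j)+d(s_j-j).
\]
This forces $\varphi(x_b-x_a)=d(j)$. As $\varphi\in\Sigma_a=\Sigma_b$, there is $j'$ with $\varphi(x_{b+s_{j'}}-x_b)=d(s_{j'})$. Thus $d(j+s_{j'})=d(j)+d(s_{j'})$, which contradicts the maximality of the multiset chosen for $j'$.
\end{proof}

\begin{lemma}\label{lem:speed}
Let $f:\R^n\to\R^n$ be nonexpansive, let $x_k=f^k(x_0)$, and let $T\geq1$ be an integer. Then
\[
T\,\|x_{Tp}-x_{(T-1)p}\|\leq C\Omega,\qquad\text{where }\Omega=\diam\{x_{kp}\mid0\leq k\leq T\}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Omega>0$ and that $T$ is large in terms of $n$. By nonexpansiveness,
\begin{equation}\label{eq:congruent}
\|x_k-x_{k'}\|\leq\Omega\qquad\text{if }0\leq k,k'\leq Tp\text{ and }k\equiv k'\pmod p.
\end{equation}
Put $B=p\lfloor T/2\rfloor$, $R=\nu^3+1$ and $\gamma=6(M+QR)\Omega/T$. For integers $0\leq k,s\leq B$, let $d_k(s)=\|x_{k+s}-x_k\|$. For $1\leq j\leq Q$ and $c\in\{2\gamma,4\gamma,\dots,2R\gamma\}$, let
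\begin{equation}\label{eq:mu}
\mu_{j,c}(k)=\max_{0\leq s\leq B/j}\{d_k(js)-cs\},
\end{equation}
where $s$ is an integer. If $s$ is a maximizer and $s_0$ is its remainder modulo $p$, then $c(s-s_0)\leq\Omega$ by~\eqref{eq:congruent}. So every maximizer satisfies $s\leq p+T/12\leq B/j-\nu$.

Consider the $M+QR$ functions $\mu_{j,c}$ and $k\mapsto d_k(s)$, $1\leq s\leq M$. They are nonincreasing and, by~\eqref{eq:congruent}, each of them decreases by at most $2\Omega$ on $[0,B]$. This interval contains at least $T/3$ nonoverlapping intervals of length $M$. Hence there is one of them, $[k,k+M]$, on which each of these functions decreases by at most $\gamma$.

Fix $j\leq Q$, and put $k_l=k+lj$ for $0\leq l\leq\nu$. Call $c$ \emph{bad} if, for every $l$, the maximum defining $\mu_{j,c}(k_l)$ is attained at some $s_l\geq\nu$. If $c$ is bad, there are $l<l'$ such that the same form $\varphi\in\Sigma$ realizes the norms $d_{k_l}(js_l)$ and $d_{k_{l'}}(js_{l'})$. Let $r=l'-l$. Testing~\eqref{eq:mu} with $s_l-r$ at time $k_{l'}$, and with $s_{l'}+r$ at time $k_l$, gives two opposite inequalities. Together they read
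\[
\varphi(x_{k_{l'}}-x_{k_l})-cr=\mu_{j,c}(k_l)-\mu_{j,c}(k_{l'})\in[0,\gamma].
\]
Each triple $(\varphi,l,l')$ is compatible with at most one of our values of $c$, and there are fewer than $R$ triples. So some $c$ is not bad. For this $c$ and some $l$, there is a maximizer $s\leq\nu-1$, whence
\[
d_{k_l}(\nu j)-c\nu\leq d_{k_l}(js)\leq(\nu-1)\,d_k(j).
\]
It follows that $d_k(\nu j)\leq(\nu-1)d_k(j)+C\gamma$ for every $j\leq Q$.

Lemma~\ref{lem:chains}, applied to $x_k,\dots,x_{k+M}$, now gives $j\leq Q$ with $d_k(j)\leq C\gamma$. Since $j$ divides $p$, we get $\|x_{Tp}-x_{(T-1)p}\|\leq d_k(p)\leq C\gamma$.
\end{proof}

A sequence $w_0,\dots,w_m$ in a finite-dimensional normed space is \emph{self-contracted} if the distance from $w_k$ to $w_j$ is nonincreasing in $j\leq k$, for every $k$. Stepanov and Teplitskaya~\cite[Th.~3.1]{ST17} proved that the length of such a sequence is at most a constant, depending only on the space, times the distance from $w_0$ to $w_m$. We use this to sum the previous estimate over all time scales.

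\begin{proposition}\label{prop:length}
There is a positive integer $L$, depending only on $n$, with the following properties.
\begin{enumerate}
\item In the setting of Lemma~\ref{lem:speed}, $\sum_{k<T}\|x_{(k+1)p}-x_{kp}\|\leq L\Omega$.
\item On any compact time interval, the length of a solution of a field is at most $L$ times its diameter.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z_k=x_{kp}$, $\sigma_k=\|z_{k+1}-z_k\|$ and $\ell=\sum_{k<T}\sigma_k$. As $\sigma_k$ is nonincreasing, the sets $I_l=\{k<T\mid2^{-l-1}<\sigma_k\leq2^{-l}\}$, $l\in\mathbb Z$, are intervals. If $I_l\neq\emptyset$, let $I_l^+=I_l\cup\{1+\max I_l\}$, and let $\Omega_l$ be the diameter of $\{z_k\mid k\in I_l^+\}$. By Lemma~\ref{lem:speed}, $\sum_{k\in I_l}\sigma_k\leq C\Omega_l$.

Fix an integer $q\geq1$. We can choose $l_1<\dots<l_m$, all congruent modulo $q$, such that $\ell\leq Cq\sum_j\Omega_{l_j}$. Starting from $b_0=0$, choose successively $b_j\in I_{l_j}^+$ with $\|z_{b_j}-z_{b_{j-1}}\|\geq\Omega_{l_j}/2$. If $1\leq j<k\leq m$ and $t<b_j$, then $\sigma_{b_k}\leq2^{1-q}\sigma_t$, and so
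\[
\|z_{b_k}-z_{t+1}\|\leq\|z_{b_k+1}-z_{t+1}\|+\sigma_{b_k}\leq\|z_{b_k}-z_t\|+2^{1-q}\sigma_t .
\]
Therefore the points $w_j=(z_{b_j},\,2^{1-q}\sum_{t<b_j}\sigma_t)$ form a self-contracted sequence of $\R^n\times\R$ for the norm $(x,s)\mapsto\|x\|+|s|$. We deduce that $\ell\leq Cq(\Omega+2^{1-q}\ell)$, with $C$ independent of $q$. Taking $q$ large proves the first assertion.

For the second one, apply the first to the flow at a small time $h$, extended by the identity on the coordinates outside $K$, and let $h\to0$.
\end{proof}

\begin{corollary}\label{cor:shadow}
Let $f$ be a Shapley operator with $f(0)=0$, let $\Phi=f^p$, and let $S_t$ be the flow of $\Phi-\Id$. For $\|x\|\leq1$ and all integers $k_0\geq1$, $k\geq0$,
\[
\|\Phi^{k_0+k}(x)-S_k(\Phi^{k_0}(x))\|\leq C/\sqrt{k_0}.
\]
\end{corollary}

\begin{proof}
The $\Phi$-orbit of $x$ and the curve $S_t(\Phi^{k_0}(x))$ stay in the unit ball, so each has length at most $2L$. The speed $\sigma(t)$ of the curve is thus at most $2L/k_0$ and at most $2L/t$, hence at most $4L/(k_0+t)$. Let $t_j=(2^j-1)k_0$. Apply~\eqref{eq:chernoff} on each interval $[t_j,t_{j+1}]$, starting from the point of the curve at time $t_j$. By nonexpansiveness, the total error is at most $\sum_{j\geq0}(2^jk_0)^{1/2}\sigma(t_j)\leq C/\sqrt{k_0}$.
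\end{proof}

The last lemma of this section concerns a solution that is nearly a constant vector at two different times. It shows that the average drift between these times can be certified at a single, nearly constant, vector. Set $L_1=1+4(L+1)^2$.

\begin{lemma}\label{lem:loop}
Let $v$ be a solution of a field $V$, let $\tau>0$, and assume that $\osc v(0)\leq\gamma$ and $\osc v(\tau)\leq\gamma$. Let $\chi=\tp(v(\tau)-v(0))/\tau$. Then there is a vector $\xi$ such that $\osc\xi\leq L_1\gamma$ and $V(\xi)\leq\chi e$.
\end{lemma}

\begin{proof}
The curve $w(t)=v(t)-\chi te$, continued for all $t\geq0$, is a solution of the field $V-\chi e$. We have $-2\gamma e\leq w(t+\tau)-w(t)\leq0$ for $t=0$, hence for all $t\geq0$ by comparison. Let $\Omega$ be the diameter of $w([0,\tau])$ and let $k=L+1$. On $[0,k\tau]$, the curve $w$ has diameter at most $\Omega+2k\gamma$ and length at least $k(\Omega-2k\gamma)$. Proposition~\ref{prop:length} gives $\Omega\leq4k^2\gamma$.

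Define $\xi_i=\min_{0\leq t\leq\tau}w_i(t)$. Then $\osc\xi\leq\gamma+\Omega\leq L_1\gamma$. Since $w_i(\tau)\leq w_i(0)$, this minimum is attained at some $t>0$, where $w_i'(t)\leq0$. By~\eqref{eq:touch}, $V_i(\xi)\leq V_i(w(t))=w_i'(t)+\chi\leq\chi$.
\end{proof}

\section{Interpolation theorem}

We now construct a finite set that determines the iterates of a payment-free operator up to a small error. Differences between coordinates are sampled on a geometric grid. A group of coordinates that are too close to be separated by the grid is represented by one configuration, chosen to minimize the drift of the group.

\subsection{Construction of the interpolation set}

Throughout this section, $\delta>0$ is smaller than a suitable constant depending only on $n$. Put $\beta_n=\delta$ and, for $m=n,\dots,1$,
\[
\gamma_m=\delta\beta_m,\qquad\rho_m=\delta^{2n}\gamma_m,\qquad\beta_{m-1}=\delta\rho_m\beta_m .
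\]
These numbers are powers of $\delta$ whose exponents depend only on $n$ and $m$. So the grid
\[
D=\{0\}\cup\{\pm\exp(l\delta)\mid l\in\mathbb Z,\ \beta_0\leq\exp(l\delta)\leq3\}
\]
has at most $C\delta^{-1}\log\delta^{-1}$ elements.

Let $\Phi$ be a payment-free operator. For $\emptyset\neq K\subset[n]$, $\xi\in\R^K$ and $a\in D^{[n]\setminus K}$, we write $(\xi,a)$ for the vector of $\R^n$ with these coordinates. Choose a vector $\xi^{K,a}$ that minimizes
\[
\max_{i\in K}\Phi_i(\xi-\xi_ie,\,a)\qquad\text{subject to}\quad\osc\xi\leq L_1\gamma_{|K|}.
\]
It exists because the constraint set is compact modulo constants. Consider all the vectors
\[
(\xi^{K,a}-\xi_i^{K,a}e,\ a),\qquad\emptyset\neq K\subset[n],\quad a\in D^{[n]\setminus K},\quad i\in K,
\]
and let $Z(\Phi)$ consist of one nonzero point on each half-line generated by one of them.

The sets $K$ with $|K|\geq2$ contribute at most $C|D|^{n-2}$ points. The singletons give exactly the vectors of $D^n$ that have a zero coordinate. Once normalized, a nonzero vector of this kind has one coordinate $0$, one coordinate $\pm1$, and at most $|D|$ possible values for each other coordinate. Hence
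\begin{equation}\label{eq:count}
|Z(\Phi)|\leq C(\delta^{-1}\log\delta^{-1})^{n-2}.
\end{equation}

\subsection{Comparison of the flows}

Let $\Gamma$ be a second payment-free operator such that $\Gamma\leq\Phi$ on $Z(\Phi)$, and so on all the above half-lines. For $\theta\in\R$, define
\[
\psi_\theta(s)=s\exp(\theta\sgn s),\qquad s\in\R,
\]
and let $\psi_\theta$ act entrywise on vectors. This function is nondecreasing in $s$ and in $\theta$, and $\psi_\theta\circ\psi_{\theta'}=\psi_{\theta+\theta'}$. We associate with $(K,a)$ two fields on $K$:
\[
U_i^{K,a}(\xi)=\Gamma_i(\xi-\xi_ie,\,a),\qquad V_i^{K,a}(\xi)=\Phi_i\big(\psi_{3\delta}(\xi-\xi_ie),\,a\big).
\]
The next lemma is the main step. Its conclusion does not depend on the duration $t_1-t_0$. Freezing the coordinates outside $K$ and using $\xi^{K,a}$ as a corrector is in the spirit of the perturbed test function method of Evans~\cite{Eva89}.

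\begin{lemma}\label{lem:comparison}
Let $|K|=m\geq1$ and $a\in D^{[n]\setminus K}$. Let $y$ be a subsolution of $U^{K,a}$ and $u$ a supersolution of $V^{K,a}$ on $[t_0,t_1]$, with $y(t_0)\leq u(t_0)$. Assume that $y$ has length at most $L$, and that all the numbers $y_i(t),u_i(t)$ lie in one interval of length $1$. Then $y(t)\leq u(t)+\beta_me$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
We argue by induction on $m$, and write $\gamma=\gamma_m$, $\rho=\rho_m$. Let $v$ be the solution of $V^{K,a}$ with $v(t_0)=u(t_0)$, so that $v\leq u$. It suffices to show that $E(t)=\tp(y(t)-v(t))$ never reaches $\beta_m$. Suppose that it does, and replace $t_1$ by the first such time. Then $y-\beta_me\leq v\leq u$ on $[t_0,t_1]$. Thus all the numbers $v_i(t)$ lie in an interval of length $2$, and $v$ has length at most $2L$ by Proposition~\ref{prop:length}.

\emph{Step 1. If $s<s'$ and $\osc v(s),\osc v(s')\leq\gamma$, then $E(s')\leq E(s)+(L_1+2)\gamma$.}

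Let $\tau=s'-s$ and $\chi=\tp(v(s')-v(s))/\tau$. Lemma~\ref{lem:loop} gives $\xi$ with $\osc\xi\leq L_1\gamma$ and
\[
\Phi_i(\xi-\xi_ie,a)\leq V_i^{K,a}(\xi)\leq\chi,\qquad i\in K.
\]
By the choice of $\xi^{K,a}$ and the assumption on $\Gamma$, we get $U^{K,a}(\xi^{K,a})\leq\chi e$. So $t\mapsto\xi^{K,a}+\chi te$ is a supersolution of $U^{K,a}$. Comparing it with $y$ gives
\[
\tp y(s')\leq\tp y(s)+\chi\tau+L_1\gamma .
\]
The claim follows by adding the three inequalities
\begin{gather*}
E(s')\leq\tp y(s')-\min_iv_i(s'),\qquad\tp y(s)\leq E(s)+\max_iv_i(s),\\
\chi\tau\leq\max_iv_i(s')-\min_iv_i(s).
\end{gather*}

\emph{Step 2. If $\osc v(s)\geq\gamma$, and if $y$ and $v$ both have length at most $\rho$ on $[s,s']$, then $E(s')\leq E(s)+\beta_{m-1}$.}

This situation does not occur if $m=1$. We may assume that $E(s')>E(s)$. Put $z(t)=v(t)+E(s)e$, so that $y(s)\leq z(s)$. Choose $i$ attaining the maximum $E(s')$. Let $c=z_i(s)$ and
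\[
\Delta_j=\max\{|y_j(s)-c|,\,|z_j(s)-c|\},\qquad j\in K.
\]
Since $y_i(s')>z_i(s')$, we have $\Delta_i\leq2\rho$. Also, $\gamma/2\leq\max_j\Delta_j\leq2$. Among the $n$ disjoint intervals $(r,r\delta^{-2}]$ with $r=2\rho\delta^{-2l}$, $0\leq l<n$, one contains no $\Delta_j$. Fix this $r$ and let $K'=\{j\in K\mid\Delta_j\leq r\}$. Then $i\in K'$, and $K'\neq K$ because $r\leq2\delta^2\gamma<\gamma/2$. On $[s,s']$, all the coordinates of $y$ and $z$ indexed by $K'$ stay within $2r$ of $c$.

For $j\in K\setminus K'$, let $\alpha$ be one of the two numbers $y_j(s)-c$ and $z_j(s)-c$ with modulus $\Delta_j$. Then
\[
y_j(s)-c\leq\alpha\leq z_j(s)-c,\qquad r\delta^{-2}<|\alpha|\leq2 .
\]
The grid $D$ contains a number $a_j$ between $\psi_\delta(\alpha)$ and $\psi_{2\delta}(\alpha)$. As $3r\leq3\delta^2|\alpha|$, we have $\alpha+3r\leq\psi_\delta(\alpha)$ and $\psi_{-\delta}(\alpha)\leq\alpha-3r$. Therefore, for $l\in K'$ and $t\in[s,s']$,
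\[
y_j(t)-y_l(t)\leq\alpha+3r\leq a_j\leq\psi_{3\delta}(\alpha-3r)\leq\psi_{3\delta}\big(z_j(t)-z_l(t)\big).
\]
Append these numbers $a_j$ to $a$ to obtain $a'\in D^{[n]\setminus K'}$. Since $\Gamma$ and $\Phi$ are order-preserving, the restriction of $y$ to $K'$ is a subsolution of $U^{K',a'}$ on $[s,s']$, and the restriction of $z$ is a supersolution of $V^{K',a'}$. The induction hypothesis applies to them and gives
\[
E(s')-E(s)=y_i(s')-z_i(s')\leq\beta_{|K'|}\leq\beta_{m-1}.
\]

\emph{Step 3. Conclusion.} If $\osc v(t)\leq\gamma$ at some time, apply Step~1 once, between the first and the last such times. What remains of $[t_0,t_1]$ consists of at most two intervals, on whose closures $\osc v\geq\gamma$. Since the lengths of $y$ and $v$ add up to at most $3L$, these intervals can be cut into at most $3L/\rho+2$ pieces to which Step~2 applies. Hence
\[
\beta_m\leq E(t_1)-E(t_0)\leq(L_1+2)\gamma+(3L/\rho+2)\beta_{m-1}\leq(L_1+3L+4)\,\delta\beta_m,
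\]
which is false for small $\delta$.
\end{proof}

Write $V$ for the field $V^{K,a}$ with $K=[n]$. It differs from $\Phi-\Id$ by the distortion $\psi_{3\delta}$. Positive homogeneity allows us to absorb this distortion by a concave change of the payoffs. Put $\kappa=8n\delta$ and define $H:\R^n\to\R^n$ by
\[
H_i(x)=x_i-8\delta\sum_{l=1}^n|x_i-x_l| .
\]
The map $H-\Id$ vanishes at $0$ and is $2\kappa$-Lipschitz.

\begin{lemma}\label{lem:concave}
For all $x\in\R^n$, we have $V(H(x))\leq\Phi(x)-x+\kappa\|\Phi(x)-x\|\,e$.
\end{lemma}

\begin{proof}
Fix $i$, and let $d=x-x_ie$ and $d'=H(x)-H_i(x)e$. The difference $|x_j-x_l|-|x_i-x_l|$ equals $|d_j|$ if $l=i$. For $l\neq i$, it is at least $\sgn(x_i-x_l)\,d_j$, by convexity. Hence
\[
d_j'\leq\lambda d_j-8\delta|d_j|,\qquad\text{where }\lambda=1-8\delta\sum_{l\neq i}\sgn(x_i-x_l)\in[1-\kappa,1+\kappa].
\]
Moreover $|d_j'|\leq2|d_j|$ and $\psi_{3\delta}(s)\leq s+4\delta|s|$. So $\psi_{3\delta}(d')\leq\lambda d$, and
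\[
V_i(H(x))\leq\Phi_i(\lambda d)=\lambda(\Phi_i(x)-x_i).\qedhere
\]
\end{proof}

\subsection{Comparison of the iterates}

We now return to discrete time.

\begin{proposition}\label{prop:onesided}
Let $F,G$ be payment-free operators, and let $\Phi=F^p$ and $\Gamma=G^p$. If $\Gamma\leq\Phi$ on $Z(\Phi)$, then $\Gamma^k(x)\leq\Phi^k(x)+C\delta\|x\|e$ for all $k\geq0$ and $x\in\R^n$.
\end{proposition}

\begin{proof}
We may assume that $\|x\|=1/4$. Put $x_k=\Phi^k(x)$, $y_k=\Gamma^k(x)$ and $k_0=\lceil\delta^{-2}\rceil$.

We first treat $k\leq k_0$. Rounding a number $s\in[-1,1]$ up to the grid $D$ gives at most $\psi_{3\delta}(s)+2\beta_0$, and leaves $0$ unchanged. If $\|u\|\leq1/2$, rounding up $u-u_ie$ thus gives a vector of $D^n$ with a zero coordinate, at which $\Gamma\leq\Phi$. It follows that
\[
\Gamma(u)\leq u+V(u)+2\beta_0e .
\]
Taking $u=H(x_k)$, and using Lemma~\ref{lem:concave} and the Lipschitz bound on $H-\Id$, we get
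\[
\Gamma(H(x_k))\leq H(x_{k+1})+\big(3\kappa\|x_{k+1}-x_k\|+2\beta_0\big)e .
\]
By induction and Proposition~\ref{prop:length}, $\tp(y_k-H(x_k))\leq\kappa+3\kappa L+2k\beta_0$. Since $\beta_0\leq\delta^3$, there is a number $0\leq c\leq C\delta$ such that $y_k\leq H(x_k)+ce$ for all $k\leq k_0$. This proves the assertion for these $k$.

Next, let $x(t)$ and $y(t)$ be the solutions of $\Phi-\Id$ and $\Gamma-\Id$ starting from $x_{k_0}$ and $y_{k_0}$. They stay in the ball of radius $1/4$, and so have length at most $L$. Define
\[
u(t)=H(x(t))+\Big(c+3\kappa\int_0^t\|x'(s)\|\,ds\Big)e .
\]
Then $y(0)\leq u(0)$ and $\|u(t)-x(t)\|\leq C\delta$. In particular $\|u(t)\|\leq1/2$. By Lemma~\ref{lem:concave}, almost everywhere,
\[
u'\geq x'+\kappa\|x'\|e\geq V(u).
\]
Lemma~\ref{lem:comparison} with $K=[n]$ gives $y(t)\leq u(t)+\delta e\leq x(t)+C\delta e$ for all $t\geq0$. Finally, by Corollary~\ref{cor:shadow}, $x_{k_0+k}$ and $y_{k_0+k}$ are within $C\delta$ of $x(k)$ and $y(k)$ respectively.
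\end{proof}

\begin{theorem}\label{thm:interpolation}
Let $F$ be a payment-free operator on $\R^n$, and let $0<\eps\leq1/2$. There is a set $Z\subset\R^n$ of at most $C(\eps^{-1}\log\eps^{-1})^{n-2}$ points such that every payment-free operator $G$ that coincides with $F$ on $Z$ satisfies
\[
\|G^k(x)-F^k(x)\|\leq\eps\|x\|\qquad\text{for all }k\geq0,\ x\in\R^n .
\]
\end{theorem}

\begin{proof}
The operators $\check F(x)=-F(-x)$ and $\check G(x)=-G(-x)$ are also payment-free. Let
\[
Z_0=Z(F^p)\cup\big(-Z(\check F^p)\big),\qquad Z=\bigcup_{0\leq l<p}F^l(Z_0).
\]
If $G=F$ on $Z$, then $G^p=F^p$ on $Z_0$. Proposition~\ref{prop:onesided}, applied to $(F,G)$ and to $(\check F,\check G)$, gives $\|G^k(x)-F^k(x)\|\leq C\delta\|x\|$ whenever $p$ divides $k$.

Moreover, $F$ and $G$ coincide on the vectors of $D^n$ that have a zero coordinate. If $\|x\|=1/4$, then $x-x_1e$ is within $C\delta$ of such a vector. So $\|G(x)-F(x)\|\leq C\delta\|x\|$ for all $x$, and fewer than $p$ further iterations add at most $C\delta\|x\|$ to the error. It remains to take $\delta=\eps/C$ with $C$ large, and to use~\eqref{eq:count}.
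\end{proof}

For a single stage, any fine enough net of the sphere can serve as $Z$. The next example shows that this fails for the iterates.

\begin{example}\label{ex:net}
For $\alpha,\beta,\eta\in(0,1)$, consider the payment-free operator on $\R^4$ that keeps $x_3$ and $x_4$ and replaces $x_1$ and $x_2$ respectively by
\begin{gather*}
x_1+\big(\min\{x_2-x_1+\alpha(x_3-x_2),\ \eta(x_4-x_1)\}\big)^+,\\
x_2+\big(\min\{x_1-x_2+\beta(x_4-x_1),\ \eta(x_4-x_2)\}\big)^+ .
\end{gather*}
Let $F$ and $G$ correspond to $(\alpha,\beta,\eta)=(\theta,\theta^2,\theta^3)$ and $(\theta^2,\theta,\theta^3)$. Fix $x$ and let $\theta\to0$. The first argument of each minimum eventually has the same sign for $F$ and $G$, and when it is positive it exceeds the second argument. So $F$ and $G$ coincide on any prescribed finite set if $\theta$ is small enough.

However, the orbit of $(0,0,0,1)$ increases to the least fixed point above this vector. There, $x_1=(1-\alpha)x_2$ and $x_2=(1-\beta)x_1+\beta$, so that $x_2=\beta/(\alpha+\beta-\alpha\beta)$. As $\theta\to0$, this number tends to $0$ for $F$ and to $1$ for $G$.
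\end{example}

\section{Applications and lower bounds}

We say that a Shapley operator \emph{has at most $N$ actions} if each of its coordinates is the minimum of at most $N$ real-valued convex functions. This holds for~\eqref{eq:shapley} when $|A_i|\leq N$ and the payments are bounded. Our lower bounds therefore put no restriction on the actions of the maximizer, nor on the supports of the transitions.

\subsection{Approximation of recursive games}

Combining Theorem~\ref{thm:interpolation} with the minimax representation of~\cite{AGH18}, we obtain~\eqref{eq:onestep} for all iterates at once.

\begin{corollary}\label{cor:approx}
Let $F$ be a payment-free operator on $\R^n$, and let $0<\eps\leq1/2$. There is an operator
\[
G_i(x)=\min_{a\in A_i}\ \max_{b\in B_{i,a}}\ \sum_{j=1}^nP_{ij}^{ab}x_j
\]
with $|A_i|\leq C(\eps^{-1}\log\eps^{-1})^{n-2}$ and $|B_{i,a}|\leq n^2$, whose stochastic vectors $P_i^{ab}$ have supports of size at most two, such that
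\[
F^k(x)\leq G^k(x)\leq F^k(x)+\eps\|x\|e\qquad\text{for all }k\geq0,\ x\in\R^n .
\]
\end{corollary}

\begin{proof}
By~\cite[Cor.~4.3]{AGH18} and its proof,
\[
F_i(x)=\min_{a\in\R^n,\ F_i(a)=0}\ \max_{\pi\in B_a}\ \langle\pi,x\rangle,
\]
where $B_a$ is the set of vertices of the polytope of stochastic vectors $\pi$ with $\langle\pi,a\rangle\leq0$. These vertices lie on the edges of the simplex, and there are at most $n^2$ of them. Take $Z$ as in Theorem~\ref{thm:interpolation}, and define $G_i$ by restricting the minimum to $A_i=\{z-F_i(z)e\mid z\in Z\}$. Then $G\geq F$, with equality on $Z$. The first inequality follows by monotonicity, and the second one from the theorem.
\end{proof}

\begin{remark}
The same argument prunes any given recursive game~\eqref{eq:shapley} in which the infima are attained. It suffices to keep, in each state, one optimal action of the minimizer for each terminal payoff $z\in Z$ of the one-stage game. The minimizer then loses at most $\eps\|x\|$, for every horizon and every terminal payoff $x$.
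\end{remark}

A packing argument of a standard kind shows that the exponent is optimal. See~\cite{GMQ11} for related lower bounds on max-plus approximation.

\begin{proposition}\label{prop:packing}
Let $n\geq3$ and $\eps>0$. There is a payment-free operator $F$ such that, if a Shapley operator $G$ has at most $N$ actions and $\|G(x)-F(x)\|\leq\eps$ on the unit ball, then $N\geq(5n\eps)^{-(n-2)}$.
\end{proposition}

\begin{proof}
Let $\eta=5n\eps$ and $Y=(\eta\mathbb Z\cap[0,1])^{n-2}\times\{(0,1)\}$, so that $|Y|\geq\eta^{-(n-2)}$. Let $d(x)$ be the $\ell^1$ distance from $x$ to the cone $\{\lambda y+te\mid y\in Y,\ \lambda\geq0,\ t\in\R\}$. Denote by $\bar x$ the mean of the coordinates of $x$, and set $F_i(x)=\bar x+d(x)/n$ for all $i$. The function $d$ is positively homogeneous, invariant under the addition of constants, and $1$-Lipschitz in each variable. Hence $F$ is payment-free.

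If the last two coordinates of $x$ are $0$ and $1$, then, for $y\in Y$ and $j\leq n-2$,
\[
|x_j-y_j|\leq|x_j-\lambda y_j-t|+|t|+|1-\lambda-t|\leq\|x-\lambda y-te\|_1 .
\]
So $d(x)\geq\min_{y\in Y}\|x-y\|$ for such $x$.

Suppose that the same convex function attains the minimum defining $G_1$ at two distinct points $y,y'\in Y$. It is then at most $\bar x+\eps$ on the segment $[y,y']$, so that $d(x)\leq2n\eps$ on this segment. But the point $x$ of the segment with $\|x-y\|=\eta/2$ satisfies $d(x)\geq\eta/2>2n\eps$. Therefore $N\geq|Y|$.
\end{proof}

\subsection{Games with stage payments}

We now drop positive homogeneity but keep the condition $f(0)=0$, so that all orbits remain bounded. Approximations from above, such as those of~\cite[Prop.~4.4]{AGH18}, then admit no bound that is independent of both the operator and the horizon. In the following example, two coordinates approach each other at the same speed. This speed runs through many orders of magnitude, and the minimizer needs new actions to keep pace as it does so.

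\begin{theorem}\label{thm:lower}
Let $n\geq2$, $T\geq4$ and $x=(0,1,0,\dots,0)$. There is a Shapley operator $f$ on $\R^n$ with $f(0)=0$ and the following property. If a Shapley operator $g\geq f$ has at most $N$ actions and $\|g^T(x)-f^T(x)\|\leq1/20$, then
\[
N\geq\lfloor\log_4T\rfloor/60 .
\]
\end{theorem}

\begin{proof}
Let $m=\lfloor\log_4T\rfloor$, $\eps=1/20$ and $\phi(d)=\min(d^+,1)^m/(2m)$. Define
\[
f(u)=\big(u_1+\phi(u_2-u_1),\ u_2-\phi(u_2-u_1),\ u_3,\dots,u_n\big).
\]
Since $\phi$ is nondecreasing and $\frac12$-Lipschitz, $f$ is a Shapley operator. Along the orbit of $x$, the sum $u_1+u_2$ equals $1$. The gap $u_2-u_1$ is nonincreasing, and it falls by at least $2^{-m}/m$ per step as long as it exceeds $1/2$. As $T\geq m2^m$, it is at most $1/2$ at time $T$.

Let $g$ be as in the statement, and put
\[
\omega(d)=d-\inf_{u_3,\dots,u_n}g_2(0,d,u_3,\dots,u_n).
\]
Then $\omega\leq\phi$, and $\omega$ is the maximum of at most $N$ concave functions $\omega_a$. Let $\tilde g$ be obtained from $f$ by replacing its second coordinate by $u_2-\omega(u_2-u_1)$. We have $f\leq\tilde g\leq g$, and so $f^T(x)\leq\tilde g^T(x)\leq g^T(x)$. The sum $s_k$ and the gap $d_k$ of the first two coordinates of $\tilde g^k(x)$ thus satisfy $s_0=d_0=1$, $s_T\leq1+2\eps$, $d_T\leq\frac12+2\eps$, and
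\[
s_{k+1}-s_k=(\phi-\omega)(d_k)\geq0,\qquad d_k-d_{k+1}=(\phi+\omega)(d_k)\leq1/m .
\]

Let $B=\{d\in[\frac12,1]\mid\omega(d)>\phi(d)/2\}$. If $\omega_a>\phi/2$ at two points $d<d'$ of $[\frac12,1]$, then, by concavity,
\[
\phi\Big(\frac{d+d'}2\Big)\geq\omega_a\Big(\frac{d+d'}2\Big)\geq\frac{\phi(d')}4,
\]
which gives $d'-d\leq2(\log4)/m\leq3/m$. So $B$ is covered by $N$ intervals of length $3/m$. The set $X$ of points of $[\frac12,1]$ at distance more than $1/m$ from $B\cup\{1\}$ has therefore measure
\[
|X|\geq\tfrac12-(5N+1)/m .
\]

Let $W(d)=|X\cap(-\infty,d]|$. We claim that
\[
W(d_k)-W(d_{k+1})\leq3(s_{k+1}-s_k).
\]
Indeed, if the left-hand side is positive, then $[d_{k+1},d_k]$ meets $X$, and so $d_k\in[\frac12,1]\setminus B$. At such a point, $\phi+\omega\leq3(\phi-\omega)$, which proves the claim.

Summing over $k<T$ gives $|X|-2\eps\leq6\eps$, that is, $|X|\leq2/5$. Hence $6N\geq5N+1\geq m/10$.
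\end{proof}

Conversely, a logarithmic number of actions is enough.

\begin{theorem}\label{thm:upper}
Let $f$ be a Shapley operator on $\R^n$ with $f(0)=0$, and let $0<\eps\leq1/2$ and $T\geq2$. There is a set $Z$ of at most $C\eps^{-(n+1)}\log T$ points such that the operator
\[
g_i(x)=\min_{z\in Z}\ \max_{1\leq j\leq n}\ \{f_i(z)+x_j-z_j\}
\]
satisfies $g\geq f$, and $g^k(x)\leq f^k(x)+\eps e$ for all $\|x\|\leq1$ and $k\leq T$.
\end{theorem}

\begin{proof}
For any nonempty finite $Z$, this formula defines a Shapley operator $g\geq f$ that equals $f$ on $Z$. Let $\Phi=f^p$, $\Gamma=g^p$, $0<\delta<1$, $k_0=\lceil\delta^{-2}\rceil$ and $t_j=(2^j-1)k_0$. Let $S_t$ and $J_h$ be associated with $\Phi$. Choose a subset $Y$ of the unit ball, with $|Y|\leq C\delta^{-(n-1)}$, such that every point of the ball is within $\delta$ of $Y+\R e$. For $x\in Y$, write $x(t)=S_t(\Phi^{k_0}(x))$. Let $Z_0$ consist of $0$ and, for all $x\in Y$, of the points
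\[
\Phi^k(x)\quad(0\leq k\leq k_0),\qquad J_{2^j}^{\,l}(x(t_j))\quad(0\leq l\leq k_0,\ t_j\leq T).
\]
Set $Z=\bigcup_{0\leq l<p}f^l(Z_0)$. Then $|Z|\leq C\delta^{-(n+1)}\log T$, $g(0)=0$, and $\Gamma=\Phi$ on $Z_0$.

Fix $x\in Y$. We have $\Gamma^k(x)=\Phi^k(x)$ for $k\leq k_0$. For $t_j\leq T$, the points $J_{2^j}^{\,l}(x(t_j))$ and the speed $\sigma_j$ at $x(t_j)$ are the same for $\Gamma$ as for $\Phi$. By~\eqref{eq:CL}, at any time $t\leq2^jk_0$, each of the two flows started at $x(t_j)$ is within $3\cdot2^j\sqrt{k_0}\,\sigma_j$ of the point of index $l=\lfloor2^{-j}t\rfloor$. By nonexpansiveness, the two flows started at $x(0)$ differ on $[0,T]$ by at most
\[
\frac6{\sqrt{k_0}}\sum_j2^jk_0\,\sigma_j .
\]
The term $j=0$ of the sum is at most $2L$. For $j\geq1$, the term of index $j$ is at most twice the length of $x(\cdot)$ on $[t_{j-1},t_j]$. So the sum is at most $6L$, by Proposition~\ref{prop:length}. Corollary~\ref{cor:shadow}, applied to $f$ and to $g$, now gives $\|\Gamma^k(x)-\Phi^k(x)\|\leq C\delta$ for $k\leq T$.

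By the choice of $Y$, this estimate extends to the unit ball. Since $Y\subset Z$, we also have $\|g-f\|\leq2\delta$ on this ball, which accounts for the iterates whose order is not a multiple of $p$. We conclude by taking $\delta=\eps/C$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the dependence on $T$ for approximations from above. They do not determine the dependence on $\eps$, and the lower bound says nothing about operators $g$ that do not dominate $f$.
\end{remark}

\end{document}
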